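# Finding a King in a Tournament in Deterministic Time $O(n^{3/2-c})$

Claude

*Autonomous unpublished manuscript*

## Abstract

A king, or apex, of a tournament is a vertex that reaches every other vertex in at most two steps. Kings take the place of maxima when comparisons are reliable only between well-separated items, as in Kleinberg's method for nearest-neighbor search. In the published literature, the deterministic complexity of finding one has stood between $\Omega(n^{4/3})$ and $O(n^{3/2})$ since 2003.

We give deterministic algorithms for an $n$-vertex tournament in which the direction of any edge can be read in unit time. The bounds count all computation, and not only the edges read.

- (i) A king can be found in time $O(n^{3/2-c})$, for a small absolute constant $c>0$.
- (ii) For fixed $\varepsilon>0$, a vertex that reaches all but $\varepsilon n$ vertices in at most two steps can be found in time $O(n^{4/3})$. This is optimal, and it answers a question of Ismaili Alaoui, Lachish and Mande.

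From (ii) we deduce that for fixed $k\ge3$, a vertex reaching all others in at most $k$ steps can be found in time $n^{1+1/(2^k-1)}(\log n)^{O(1)}$. This is optimal up to the logarithmic factors. For $k=2$ the optimal exponent remains open.

# 1 Introduction

Many selection problems come with a comparison procedure that is correct when two items differ substantially and arbitrary otherwise. The outcomes form a *tournament*, a digraph with exactly one edge between each pair of vertices, and no item need defeat all the others. There is, however, always a *king*: a vertex with a directed path of length at most two to every other vertex [12]. A king is worse than the best item by at most twice the resolution of the comparisons.

Kleinberg [10] used this fact, under the name *apex*, for nearest-neighbor search. He compares the distances from two sites to a query by a majority vote over random projections, and an apex of the resulting tournament is an approximate nearest neighbor. His Lemma 3.1 takes $O(n^2)$ time to find an apex, and indeed an ordering in which each vertex is an apex of the suffix it begins. We study how quickly the first task can be done in an arbitrary tournament.

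With randomization, linear expected time suffices (see e.g. [1]). For deterministic algorithms, Shen, Sheng and Wu [13] showed that the full ordering takes $\Theta(n^{3/2})$ edge queries, and that a single king takes between $\Omega(n^{4/3})$ and $O(n^{3/2})$. Ajtai, Feldman, Hassidim and Nelson [2] found these bounds independently. They also treated *$k$-kings*, which reach every vertex in at most $k$ steps, proving a lower bound of $\Omega(n^{1+1/(2^k-1)})$ and an upper bound of $O(n^{1+1/(3\cdot2^{k-2}-1)})$. Their algorithms run in time proportional to the number of queries.

Later work relaxed the goal. A *$(1-\varepsilon)$-king* reaches at least $(1-\varepsilon)n$ vertices, counting itself, in at most two steps. Biswas, Jayapaul, Raman and Satti [3] reached half the vertices with $O(n^{4/3})$ queries, and showed that any constant fraction requires $\Omega(n^{4/3})$. Lachish, Reidl and Trehan [11] reached a fraction $\frac12+\frac2{17}$ at the cost of logarithmic factors. Recently Ismaili Alaoui, Lachish and Mande [9] reached every fixed fraction below one with $O(n^{4/3})$ queries. They left open the case of a true king, and asked whether their bound can be achieved in running time.

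## Our Results

We work on a RAM with $\Theta(\log n)$-bit words, where the direction of an edge of a fixed tournament can be read in unit time. All algorithms are uniform and deterministic.

**The First Algorithm.** We find a king in time $O(n^{3/2-c})$ for an absolute constant $c>0$. Thus one apex is polynomially easier to find than an apex ordering. We do not reach the lower bound of $n^{4/3}$. The constant $c$ depends on the seed length of an explicit extractor; it is small, and we have not computed it.

**The Second Algorithm.** For every fixed $\varepsilon>0$, we find a $(1-\varepsilon)$-king in time $O(n^{4/3})$. The query bound is that of [9]; our contribution is the running time.

**Longer Paths.** For every fixed $k\ge3$, we find a $k$-king in time $n^{1+1/(2^k-1)}(\log n)^{O(1)}$, matching the exponent of the lower bound in [2]. For $k=3$, the exponent falls from $6/5$ to $8/7$.

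These results concern general tournaments. We claim no new bound for Euclidean nearest-neighbor search, where distances can be computed directly.

## Techniques and Basic Definitions

Let $V$ be the vertex set. Write $x\to u$, and say that $x$ *beats* $u$, if the edge points from $x$ to $u$. Say that $x$ *dominates* $u$ if $x\to u$ or $x=u$. A set dominates $u$ if one of its members does. We write $\log$ for the base-two logarithm.

The classical algorithm finds a vertex that beats about $\sqrt n$ others and compares it with all of $V$. To do better in this way one needs *stars*, vertices with known out-neighbors, of size well above $\sqrt n$. An adversary can make large stars expensive by letting the vertex with fewer wins prevail in each comparison. Our main idea is to set up a position in which this policy gives away a king.

We find a list $Q$ of vertices and a polynomially small fraction $Z$ of $V$ with two properties. Each member of $Q$ already reaches almost everything outside $Z$ in two steps. Moreover, any nearly complete part of $Q$ dominates almost everything. Now compare $Z$ with large batches of vertices. If members of $Z$ win often, we obtain large stars. Otherwise we obtain a list $X$, even a small part of which dominates almost all of $Z$. In the comparisons between $Q$ and $X$, either a member of $X$ dominates nearly all of $Q$, or a member of $Q$ beats a small part of $X$. In both cases so few vertices remain unreached that we can treat them by brute force.

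To construct $Q$ and $Z$ we use a *panel*, a list in which every clear majority dominates almost all of $V$. Several of its ingredients come from earlier work. Pseudorandom comparison graphs were used for sorting and selection in [15], and for kings in [11]. The algorithm of [9] chooses a small set from each of many groups and reads all edges within their union, as we do. Our small sets are approximate equilibria of the tournament game [4], computed by multiplicative weights [5].

# 2 Some Combinatorial Lemmas

We assume throughout that $n$ exceeds a suitable constant; smaller instances are solved by taking a vertex of maximum out-degree, which is a king [12]. We begin with two standard facts.

**Lemma 2.1** *(a) For any nonnegative weights on a nonempty set $G\subseteq V$, some $x\in G$ dominates at least half of the total weight.*

*(b) Suppose $v$ dominates every member of $S\subseteq V$, and let $V'$ be the set of vertices not dominated by $S$. If $V'$ is empty, then $v$ is a king. Otherwise every king of the subtournament on $V'$ is a king of $V$.*

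*Proof.* (a) Let $w$ denote the weights and $W>0$ their sum. The sum of $w(x)w(u)$ over pairs in which $x$ dominates $u$ is at least $W^2/2$. Now average over $x$.

(b) The first claim is immediate. For the second, each member of $V'$ beats all of $S$, and so reaches $V\setminus V'$ in at most two steps. ■

**Lemma 2.2** *Let $G\subseteq V$ be nonempty, and let $q\ge1$ and $1/\eta\ge2$ be integers. In time $|G|^2(q/\eta)^{O(1)}$ one can find a list of $q$ members of $G$, possibly with repetitions, such that all but at most $|G|e^{-\eta^2q/2}$ members of $G$ are dominated by at least $(\frac12-\eta)q$ entries.*

*Proof.* Start with unit weights. In each of $q$ steps, append a vertex given by Lemma 2.1(a), and multiply the weights of the vertices it dominates by $1-\eta$. The final total weight is at most $|G|e^{-\eta q/2}$. Since $-\ln(1-\eta)\le\eta+\eta^2$, a vertex dominated by fewer than $(\frac12-\eta)q$ entries has weight at least
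$$e^{-(\eta+\eta^2)(1/2-\eta)q}\ \ge\ e^{-\eta q/2+\eta^2q/2}.$$
This bounds the number of such vertices. Exact arithmetic uses numbers of $O(q\log\frac1\eta+\log n)$ bits. ■

We call this list a *committee* for $G$.

**Designs.** A *design* of degree $d$ is a map $\Gamma:V\times[d]\to[M]$. Its *groups* are the sets $G_j=\{u:\Gamma(u,i)=j\text{ for some }i\}$.

- The design is *$(\ell,\eta)$-dispersing* if for every $J\subseteq[M]$ with $|J|\ge\eta M$, at most $\ell$ vertices lie outside $\bigcup_{j\in J}G_j$.
- It is *$(\ell,\eta)$-sampling* if for every $f:[M]\to[0,1]$, at most $\ell$ vertices $u$ satisfy $\left|\frac1d\sum_i f(\Gamma(u,i))-\frac1M\sum_j f(j)\right|>\eta$.

**Lemma 2.3** *The following designs exist. Each value of $\Gamma$ can be computed in time $(\log n)^{O(1)}$, and in constant time in case (c).*

- *(a) For $1/n\le\eta\le\frac12$, a $(4n^{0.62},\eta)$-sampling design with $M=2^{\lfloor0.6\log n\rfloor}$ and $d=(\eta^{-1}\log n)^{O(1)}$.*
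- *(b) For fixed $\eta>0$, an $(O(n^{6/7}),\eta)$-dispersing design with $d=(\log n)^{O(1)}$ and with $M$ within a polylogarithmic factor of $n^{6/7}$.*
- *(c) For fixed $\beta,\eta>0$, a $(\beta n,\eta)$-dispersing design with $d=O(1)$ and $M=\Theta(n^{2/3})$. Here $V$ is partitioned into $M$ classes, and $\Gamma(u,\cdot)$ depends only on the class of $u$.*

*Proof.* (a) Guruswami, Umans and Vadhan [7] construct, for every fixed $\alpha>0$, polynomial-time extractors for $r$-bit sources of min-entropy $k$, with error $\eta$, seed length $O(\log r+\log\frac1\eta)$, and at least $(1-\alpha)k$ output bits. Take $r=\lceil\log n\rceil$, $k=\lceil0.62\log n\rceil$ and $\alpha=\frac1{50}$, and truncate the output. As in [16], fewer than $2^k$ inputs can overestimate the mean of $f$ by more than $\eta$, since otherwise the uniform distribution on them would violate the extractor property. The same holds for underestimates.

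(b) Ta-Shma, Umans and Zuckerman [14] construct, for every fixed $\delta>0$ and every $K\le n$, explicit bipartite graphs with $n$ left vertices, left degree $d=(\log n)^{O(1)}$, and $M=\Omega(Kd/\log^3n)$ right vertices, in which any $K$ left vertices have at least $(1-\delta)M$ neighbors. Necessarily $M=O(Kd)$. Take $\delta=\eta/2$ and $K=\Theta(n^{6/7})$.

(c) Let $M=\lceil n^{1/3}\rceil^2$. A constant power of the Gabber–Galil graph [6, 8] on $[M]$ has all its nontrivial normalized eigenvalues at most $\lambda$ in absolute value, where $\lambda^2\le\beta\eta/2$. Assign a class of at most $2n/M$ vertices to each node, and let $\Gamma(u,i)$ be the $i$th neighbor of the node of $u$. By the expander mixing lemma [8], the set $J'$ of nodes with no neighbor in $J$ satisfies $|J||J'|\le\lambda^2M^2$. Hence $|J'|\le\beta M/2$. ■

**Panels.** Fix a design and parameters $\eta,q$. A group is *heavy* if it has more than $nd/(\eta M)$ members; fewer than $\eta M$ groups are heavy. Choose a committee for each nonempty group that is not heavy, and an arbitrary list of $q$ vertices for every other group.

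The *panel* is the set $T=[M]\times[q]$ of *seats*, where seat $(j,h)$ is *occupied* by entry $h$ of list $j$. Given the design, the time to build it is
$$\left(n^2d^2/M+M\right)(q/\eta)^{O(1)}.\tag{1}$$

Put $N=|T|$. For $S\subseteq T$, let $\|S\|=|S|/N$ be its *density*. The *score* $s(u,S)$ is the fraction of pairs $(i,h)\in[d]\times[q]$ for which the seat $(\Gamma(u,i),h)$ belongs to $S$ and its occupant dominates $u$. Scores are additive over disjoint sets of seats. Let
$$U(S)=\{u\in V:s(u,S)=0\}.$$
The occupants of $S$ dominate every vertex outside $U(S)$, and $U(S\cup S')=U(S)\cap U(S')$. For a given $S$, all $n$ scores can be computed in time $O(ndq)$.

**Lemma 2.4** *Let $S\subseteq T$.*

*(a) If the design is $(\ell,\eta)$-dispersing and $\|S\|\ge\frac12+3\eta$, then $|U(S)|\le\ell+nd\,e^{-\eta^2q/2}$.*

*(b) If the design is $(\ell,\eta)$-sampling and $q>2\eta^{-2}\ln n$, then all but at most $2\ell$ vertices $u$ satisfy*
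$$\|S\|-\tfrac12-4\eta\ \le\ s(u,S)\ \le\ \|S\|+\eta.$$

*Proof.* Let $f(j)$ be the fraction of the seats $(j,\cdot)$ that lie in $S$. The mean of $f$ is $\|S\|$.

(a) We have $f(j)>\frac12+\eta$ for at least $2\eta M$ indices, and at least $\eta M$ of the corresponding groups are not heavy. All but $\ell$ vertices lie in one of these groups. Such a vertex has positive score unless it is one of the exceptions in Lemma 2.2. The exceptions number at most $nd\,e^{-\eta^2q/2}$ in all.

(b) Here Lemma 2.2 has no exceptions. Apply the sampling property to $f$ and to the indicator of the heavy groups. For all but $2\ell$ vertices $u$, the average of $f(\Gamma(u,i))$ is within $\eta$ of $\|S\|$, and at most a $2\eta$ fraction of the indices $i$ give heavy groups.

The score is an average over $i$ of terms between $0$ and $f(\Gamma(u,i))$. When the group is not heavy, the term is at least $f(\Gamma(u,i))-\frac12-\eta$. Both bounds follow. ■

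The seats form a tournament of their own: compare occupants, and break ties between seats with the same occupant by index. The *pattern* $P_\sigma$ of a seat $\sigma$ consists of $\sigma$ and the seats it beats. The occupant of $\sigma$ dominates every occupant of $P_\sigma$, and so reaches all of $V\setminus U(P_\sigma)$ in at most two steps.

Define the distance $\Delta(\sigma,\sigma')=\|P_\sigma\triangle P_{\sigma'}\|$. It satisfies the triangle inequality, and
$$\|P_\sigma\cup P_{\sigma'}\|=\tfrac12\left(\|P_\sigma\|+\|P_{\sigma'}\|+\Delta(\sigma,\sigma')\right).\tag{2}$$

**Lemma 2.5** *(a) If every pattern has density at most $\frac12+\rho$, then at least $0.9N$ patterns have density at least $\frac12-9\rho$.*

*(b) At most $4rN+1$ seats lie within distance $r$ of a given seat.*

*Proof.* (a) The average density exceeds $\frac12$. If a fraction $f$ of the patterns have density below $\frac12-9\rho$, the average is at most $\frac12+\rho-10\rho f$. Hence $f<0.1$.

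(b) Let $P$ be the pattern of the given seat and $B$ the ball. Each seat in $B\cap P$ loses to at most $rN$ seats of $B\cap P$, so counting edges gives $|B\cap P|\le2rN+1$. The pattern of each seat in $B\setminus P$ contains at most $rN$ seats of $B\setminus P$, including the seat itself, so $|B\setminus P|\le2rN$. ■

Finally, we use the following consequence of inclusion–exclusion. If $A_1,\dots,A_w\subseteq V$ have pairwise intersections of size at most $m$, then
$$\sum_i|A_i|\le n+w^2m/2.\tag{3}$$

# 3 The First Algorithm

The algorithm works in phases. A phase ends at an *exit*, which supplies a vertex $v$, a set $S$ whose members are all dominated by $v$, and a set $Y$ containing every vertex not dominated by $S$. We compare all of $Y$ with all of $S$ to obtain the set $V'$ of Lemma 2.1(b). If $V'$ is empty we return $v$; otherwise we continue on $V'$. We will show that $|V'|\le3n/4$, where $n$ is the number of vertices at the start of the phase.

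Let $0<\kappa\le0.01$ be a constant to be chosen later. We use the following parameters.

- $\theta=1/\lceil n^\kappa\rceil$, $\ \eta=\theta^2$, and $q=\lfloor2\eta^{-2}\ln n\rfloor+1$.
- $\ell=4n^{0.62}$ and $w=\lfloor n^{0.18}\rfloor$, so that $w^2\ell\le n$.
- $K=\lceil\log n\rceil$, $\ L=\lceil15\ln n\rceil+1$, and $\gamma=1/(40L)$.
- $b=\lceil\sqrt{n/\theta}\,\rceil$ and $q'=\lceil8\gamma^{-1}\log n\rceil$.

**Building $Q$ and $Z$.**

(i) Build a panel from the $(\ell,\eta)$-sampling design of Lemma 2.3(a), and compute all patterns. To *exit at a seat* $\sigma$ means to take its occupant as $v$, the occupants of $P_\sigma$ as $S$, and $Y=U(P_\sigma)$. If some $\sigma$ has $\|P_\sigma\|\ge\frac12+5\eta$, exit at $\sigma$. Otherwise call $\sigma$ *typical* if $\|P_\sigma\|\ge\frac12-45\eta$. By Lemma 2.5(a), at least $0.9N$ seats are typical.

(ii) Let $R_i=200\eta\cdot11^i$. Greedily choose typical seats, called *centers*, at pairwise distances greater than $R_0$. If $w$ centers are found, exit at the one with the smallest $|U(P_\sigma)|$. Otherwise assign each typical seat to a center within distance $R_0$. This gives the *clusters of level* $0$.

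(iii) For $i=0,1,\dots$, until no clusters remain, do the following.

- Call a center of level $i$ *crowded* if more than $K$ centers of that level, including itself, lie within distance $5R_i$ of it. Declare the clusters of the other centers *final*.
- As centers of level $i+1$, take a maximal set of crowded centers at pairwise distances greater than $10R_i$. Merge the cluster of each crowded center into that of a new center within distance $10R_i$.

By induction, a cluster of level $i$ lies within distance $R_i$ of its center. For a final cluster $C$ of level $i$ with center $\sigma$, compute
$$Z_C=\{u:s(u,P_\sigma)\le R_i+\eta\}.$$
Let $\Sigma=\sum_C|Z_C|$, the sum being over final clusters.

(iv) Combine final clusters into disjoint *bundles*, closing a bundle as soon as its density reaches $\theta$ and discarding the remainder. For a bundle $B$, let $Z_B=\bigcup_{C\subseteq B}Z_C$. Discard the bundles with $|Z_B|>100\theta\Sigma$, and let $p$ be the number remaining.

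(v) Say that a bundle $B$ *serves* $u$ if $s(u,B)\ge\theta/10$. Let $V_0$ be the set of vertices served by at least $p/15$ of the remaining bundles. Repeatedly choose a bundle serving the most members of $V_0$ not yet served. Each choice serves at least $\frac1{15}$ of them, so at most $L$ choices serve all of $V_0$. Let $Q$ be the union of the chosen bundles, and $Z$ the union of their sets $Z_B$.

**Comparing against $Z$.** Take a second design $\Gamma'$ from Lemma 2.3(a), which is $(\ell,\gamma/5)$-sampling and hence $(\ell,\gamma/4)$-dispersing. Its degree $d'$ is only polylogarithmic. Call one of its groups *large* if it has more than $4nd'/(\gamma M)$ members; fewer than $\gamma M/4$ are large. Let $Z_j$ be the intersection of its $j$th group with $Z$. Initially all vertices are *unmarked*.

(vi) For each $j\in[M]$ in turn, build a list $X_j$ of $q'$ vertices. If group $j$ is large or $Z_j$ is empty, the list is arbitrary. Otherwise give the members of $Z_j$ unit weights, and repeat the following step until $X_j$ is full. Take a batch of $b$ unmarked vertices and compare it with all of $Z_j$.

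- *Success:* some $x$ in the batch dominates at least a $1-\gamma/4$ fraction of the weight. Append $x$ to $X_j$, and double the weights of the members of $Z_j$ that it does not dominate.
- *Failure:* there is no such $x$. By averaging, some $u\in Z_j$ beats more than $\gamma b/4$ vertices of the batch. Record a star with *hub* $u$ and these vertices as *leaves*, and mark the leaves.

(vii) If at any time at least $n/2$ vertices are marked, stop step (vi). Weight each hub by its total number of leaves, and choose a hub $v$ by Lemma 2.1(a). Exit with $S$ the set of hubs dominated by $v$, and $Y=V$.

(viii) Otherwise let $X$ be the concatenation of the lists $X_j$. Compare all its entries with all occupants of $Q$.

- Suppose some entry $x$ dominates the occupants of a set $Q'\subseteq Q$ with $|Q'|\ge(1-\gamma)|Q|$. Exit with $v=x$, with $S$ the occupants of $Q'$, and with $Y=U(Q')$.
- If not, then by averaging, the occupant $v$ of some $\sigma\in Q$ beats a sublist $X'$ containing more than a $\gamma$ fraction of $X$. Exit with this $v$, and with $S$ consisting of $X'$ and the occupants of $P_\sigma$. Take $Y=(U(P_\sigma)\setminus Z)\cup Y'$, where $Y'$ consists of those $u\in Z$ not dominated by any entry of $X'$ in the lists $X_{\Gamma'(u,i)}$, $i\in[d']$.

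**Correctness.**

**Lemma 3.1** *Every final cluster has density at most $\theta$, and $\Sigma=O(n\log^2n)$.*

*Proof.* The balls of radius $5R_i$ about the centers of level $i+1$ are disjoint, and each contains more than $K$ centers of level $i$. The number of centers therefore falls by a factor of $K$ per level, and there are $O(\log n/\log\log n)$ levels. It follows that every radius used is at most $\theta^2n^{o(1)}$. By Lemma 2.5(b), each cluster has density at most $\theta^2n^{o(1)}+1/N\le\theta$.

Consider final clusters $C,C'$ of the same level $i$, whose centers $\sigma,\sigma'$ are more than $5R_i$ apart. Centers are typical, so (2) gives
$$\|P_\sigma\cup P_{\sigma'}\|>\tfrac12-45\eta+\tfrac52R_i.$$
By Lemma 2.4(b), all but $2\ell$ vertices satisfy
$$s(u,P_\sigma)+s(u,P_{\sigma'})\ \ge\ s(u,P_\sigma\cup P_{\sigma'})\ >\ \tfrac52R_i-49\eta\ \ge\ 2(R_i+\eta).$$
Hence $|Z_C\cap Z_{C'}|\le2\ell$.

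Since their centers are not crowded, the final clusters of level $i$ can be colored with $K$ colors so that centers of the same color are more than $5R_i$ apart. By (3), each color contributes at most $n+w^2\ell\le2n$ to $\Sigma$. Now sum over colors and levels. ■

**Lemma 3.2** *If the phase reaches step (v), then $Q$ is nonempty and the following hold.*

- *(a) $|Z|=O(\theta n\log^3n)$.*
- *(b) For every $\sigma\in Q$, we have $|U(P_\sigma)\setminus Z|\le2\ell$.*
- *(c) For every $Q'\subseteq Q$ with $|Q'|\ge(1-\gamma)|Q|$, we have $|U(Q')|\le6\ell/\theta$.*

*Proof.* (a) We have $|Z|\le100L\theta\Sigma$.

(b) Let $\sigma$ lie in a final cluster $C$ of level $i$ with center $\sigma_0$. Then $\|P_{\sigma_0}\setminus P_\sigma\|\le R_i$, so all but $2\ell$ vertices have $s(u,P_{\sigma_0}\setminus P_\sigma)\le R_i+\eta$. If such a vertex lies outside $Z_C$, then $s(u,P_{\sigma_0})>R_i+\eta$, and therefore $s(u,P_\sigma)>0$.

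(c) By Lemma 3.1, bundles have density between $\theta$ and $2\theta$; in particular $p\le1/\theta$. At most $1/(100\theta)$ bundles are discarded. The union $A$ of the others therefore has density at least $0.9-\theta-0.02\ge0.85$.

Apply Lemma 2.4(b) to $A$ and to each of its bundles. With at most $2\ell(p+1)\le4\ell/\theta$ exceptions, a vertex $u$ has $s(u,A)\ge0.3$, and $s(u,B)\le3\theta$ for each of these bundles $B$. If $m$ of them serve $u$, then
$$0.3\ \le\ 3\theta m+p\theta/10\ \le\ 3\theta m+0.1,$$
so $m\ge1/(15\theta)\ge p/15$. Thus $|V\setminus V_0|\le4\ell/\theta<n$. In particular, $Q$ is nonempty.

Every $u\in V_0$ has $s(u,Q)\ge\theta/10$. On the other hand, $\|Q\setminus Q'\|\le2L\theta\gamma=\theta/20$, so all but $2\ell$ vertices have
$$s(u,Q\setminus Q')\le\theta/20+\eta<\theta/10.$$
Hence $|U(Q')|\le4\ell/\theta+2\ell\le6\ell/\theta$. ■

**Lemma 3.3** *At the second exit of step (viii), $|Y'|\le\ell$.*

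*Proof.* Consider a list $X_j$ that was not chosen arbitrarily. Each success multiplies the total weight by at most $1+\gamma/4$, and failures leave the weights unchanged. If $m$ entries fail to dominate $u\in Z_j$, then $2^m\le n(1+\gamma/4)^{q'}$. This gives
$$m\ \le\ \log n+\frac{\gamma q'}{4\ln2}\ <\ \frac{\gamma q'}2.$$

More than $\gamma M/2$ of the lists have at least $\gamma q'/2$ entries in $X'$, and at least $\gamma M/4$ of these belong to groups that are not large. All but $\ell$ vertices lie in one of these groups. If $u\in Z$ lies in such a group $j$, the bound on $m$ shows that some entry of $X'$ in $X_j$ dominates $u$. ■

**Lemma 3.4** *At every exit, $|V'|\le3n/4$. At every exit other than that of step (vii), $|Y|=O(n^{0.82})$.*

*Proof.* In step (i), $|Y|\le2\ell$ by Lemma 2.4(b).

In step (ii), equation (2) shows that the union of the patterns of any two centers has density greater than $\frac12+5\eta$. Their sets $U(P_\sigma)$ therefore meet in at most $2\ell$ vertices. By (3), the smallest of the $w$ sets has size at most $2n/w$.

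At the two exits of step (viii), Lemmas 3.2 and 3.3 give $|Y|\le6\ell/\theta$ and $|Y|\le3\ell$, respectively. In all these cases $V'\subseteq Y$.

In step (vii) the stars have disjoint sets of leaves, so $S$ dominates at least $n/4$ vertices. ■

**Complexity.** Write $O^*(\cdot)$ for a bound that suppresses a factor $(\theta^{-1}\log n)^a$, where $a\ge1$ is an absolute constant independent of $\kappa$. Both $N$ and $|X|$ are $O^*(n^{0.6})$.

- By (1), step (i) takes time $O^*(n^{1.4})$.
- Steps (ii)–(v) take time $O^*(wN^2+wn)=O^*(n^{1.38})$.
- Step (viii) takes time $O^*(n^{1.2})$.
- By Lemma 3.4, an exit from any of these steps costs $O(|S||Y|)=O^*(n^{1.42})$.

In steps (vi) and (vii) we must track powers of $\theta$, and we suppress only powers of $\log n$. One step on $Z_j$ costs $|Z_j|b$, since the weights have polylogarithmically many bits.

- There are at most $q'$ successes for each $j$, and $\sum_j|Z_j|\le d'|Z|$. By Lemma 3.2(a), the successes cost $\theta nb=O(n^{3/2}\sqrt\theta)$ in all.
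- There are at most $4n/(\gamma b)$ failures, each on a set of size at most $4nd'/(\gamma M)$. They cost $O(n^{1.4})$ in all.
- There are at most $4n/(\gamma b)$ hubs, so step (vii) and its exit cost $n^2/b=O(n^{3/2}\sqrt\theta)$.

A phase therefore takes time
$$n^{1.42}(\theta^{-1}\log n)^a+n^{3/2}\sqrt\theta\,(\log n)^{O(1)}.$$
With $\kappa=\min(0.01,\,0.07/a)$, this is $O(n^{3/2-\kappa/3})$. By Lemma 3.4 the costs of successive phases are bounded by a geometric series, and by Lemma 2.1(b) the vertex returned is a king. We have proved the following.

**Theorem 3.5** *There is an absolute constant $c>0$ such that a king of any $n$-vertex tournament can be found deterministically in time $O(n^{3/2-c})$.*

# 4 The Second Algorithm

Fix $0<\varepsilon<1$. In this section let $w=\lceil2/\varepsilon\rceil$, $\ \beta=1/w^2$, and $\eta=1/(400w)$.

**Building the Panel.** Take the $(\beta n/2,\eta)$-dispersing design of Lemma 2.3(c), and a constant $q$ with $d\,e^{-\eta^2q/2}\le\beta/2$. Build the panel and compute all patterns. By Lemma 2.4(a),
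$$\|S\|\ge\tfrac12+3\eta\quad\Longrightarrow\quad|U(S)|\le\beta n.\tag{4}$$

**Choosing a Seat.** The scores of the vertices in one class of the design depend on the same set of at most $dq$ seats. For each class, and each subset of those seats, tabulate the number of vertices in the class that have score zero. Use the tables to compute $|U(P_\sigma)|$ for every seat $\sigma$. Return the occupant of a seat for which this number is smallest.

**Complexity.** The parameters $d,q,\eta$ are constants, and $N=O(n^{2/3})$. By (1), the panel and its patterns take time $O(n^{4/3})$. The tables take time $O(n)$ in all. Each seat is evaluated with one look-up per class, for a total of $O(NM)=O(n^{4/3})$.

**Correctness.** If some pattern has density at least $\frac12+3\eta$, then (4) gives a seat with $|U(P_\sigma)|\le\beta n\le\varepsilon n$.

Otherwise, by Lemma 2.5(a), at least $0.9N$ seats have patterns of density at least $\frac12-27\eta$. By Lemma 2.5(b), a ball of radius $60\eta$ holds at most $0.6N/w+1$ seats. Hence there are $w$ such seats at pairwise distances greater than $60\eta$. By (2) and (4), their sets $U(P_\sigma)$ have pairwise intersections of size at most $\beta n$. By (3), the sizes of these sets sum to less than $2n$, so one has size at most $2n/w\le\varepsilon n$.

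Taking $S_1$ to be the occupants of the best pattern $P_\sigma$, and $S_2=V\setminus U(P_\sigma)$, we obtain the following.

**Theorem 4.1** *For every fixed $0<\varepsilon<1$, a $(1-\varepsilon)$-king $v$ can be found deterministically in time $O(n^{4/3})$. In the same time one obtains a set $S_1$ of $O(n^{2/3})$ vertices dominated by $v$, and a set $S_2$ of at least $(1-\varepsilon)n$ vertices dominated by $S_1$.*

# 5 Longer Paths

A vertex that reaches most of a panel in two steps reaches almost all of $V$ in three. To deal with the remaining vertices we use the greedy construction of dominating sets, as in [2, 13].

**Lemma 5.1** *Given $Y\subseteq V$ and an integer $g\ge1$, one can find in time $O(|Y|g)$ a subset of $Y$ of size at most $2|Y|/g+\log g+1$ that dominates $Y$.*

*Proof.* Take $g$ of the remaining vertices, or all of them if fewer remain. Choose one that dominates at least half of those taken, remove the ones it dominates, and repeat. The cost is $O(g)$ per vertex removed. At most $2|Y|/g$ steps take $g$ vertices, and at most $\log g+1$ take fewer. ■

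The algorithm for a 3-king has four steps.

(1) Build a panel from the design of Lemma 2.3(b), with $\eta=\frac1{12}$ and $q=\lceil2\eta^{-2}\ln(nd)\rceil$.

(2) Apply Theorem 4.1 with $\varepsilon=\frac14$ to the tournament on the seats. This gives a seat $\sigma$ and sets of seats $S_1,S_2$, with $\|S_2\|\ge\frac34=\frac12+3\eta$. By Lemma 2.4(a), the set $Y=U(S_2)$ has size $O(n^{6/7})$.

(3) Apply Lemma 5.1 with $g=\lceil n^{2/7}\rceil$ to obtain a set $W$ of size $O(n^{4/7})$ that dominates $Y$.

(4) Compare $W$ with the occupants of $S_1$, and let $W'$ be the set of members of $W$ that they do not dominate. If $W'$ is empty, return the occupant of $\sigma$. Otherwise read all edges within $W'$ and return a king of $W'$.

In either case the returned vertex dominates every occupant of $S_1$. In at most two steps it therefore reaches the occupants of $S_2$ and the set $W\setminus W'$. It also reaches all of $W'$ in at most two steps. Since the occupants of $S_2$ dominate $V\setminus Y$, and $W$ dominates $Y$, it is a 3-king.

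Up to logarithmic factors, the four steps cost $n^2/M$, $\ N^{4/3}$, $\ |Y|g$, and $|W|(|S_1|+|W|)$. Each of these is at most $n^{8/7}(\log n)^{O(1)}$.

For $k\ge4$, apply Lemma 5.1 to $V$ with $g=\lceil n^{1/(2^k-1)}\rceil$. The resulting dominating set has size $O(n^{(2^k-2)/(2^k-1)})$, and a $(k-1)$-king of it is a $k$-king of $V$. Since
$$\frac{2^k-2}{2^k-1}\cdot\frac{2^{k-1}}{2^{k-1}-1}=1+\frac1{2^k-1},$$
induction on $k$ gives our last result.

**Theorem 5.2** *For every fixed $k\ge3$, a $k$-king of any $n$-vertex tournament can be found deterministically in time $n^{1+1/(2^k-1)}(\log n)^{O(1)}$.*

## References

[1] A. Abboud, T. Grossman, M. Naor, T. Solomon, "From donkeys to kings in tournaments," *Proc. 32nd ESA*, 2024.

[2] M. Ajtai, V. Feldman, A. Hassidim, J. Nelson, "Sorting and selection with imprecise comparisons," *Proc. 36th ICALP*, 2009. Full version: arXiv:1501.02911.

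[3] A. Biswas, V. Jayapaul, V. Raman, S.R. Satti, "Finding kings in tournaments," *Discrete Applied Math.*, 322(2022), pp. 240–252.

[4] D.C. Fisher, J. Ryan, "Tournament games and positive tournaments," *J. Graph Theory*, 19(1995), pp. 217–236.

[5] Y. Freund, R.E. Schapire, "Adaptive game playing using multiplicative weights," *Games and Economic Behavior*, 29(1999), pp. 79–103.

[6] O. Gabber, Z. Galil, "Explicit constructions of linear-sized superconcentrators," *J. Comput. System Sci.*, 22(1981), pp. 407–420.

[7] V. Guruswami, C. Umans, S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, 56(2009), article 20.

[8] S. Hoory, N. Linial, A. Wigderson, "Expander graphs and their applications," *Bull. AMS*, 43(2006), pp. 439–561.

[9] Z. Ismaili Alaoui, O. Lachish, N.S. Mande, "A king for almost everyone," arXiv:2611.03838, 2026.

[10] J.M. Kleinberg, "Two algorithms for nearest-neighbor search in high dimensions," *Proc. 29th ACM STOC*, 1997.

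[11] O. Lachish, F. Reidl, C. Trehan, "When you come at the king you best not miss," *Proc. 42nd FSTTCS*, 2022.

[12] H.G. Landau, "On dominance relations and the structure of animal societies III," *Bull. Math. Biophysics*, 15(1953), pp. 143–148.

[13] J. Shen, L. Sheng, J. Wu, "Searching for sorted sequences of kings in tournaments," *SIAM J. Computing*, 32(2003), pp. 1201–1209.

[14] A. Ta-Shma, C. Umans, D. Zuckerman, "Lossless condensers, unbalanced expanders, and extractors," *Combinatorica*, 27(2007), pp. 213–240.

[15] A. Wigderson, D. Zuckerman, "Expanders that beat the eigenvalue bound: explicit construction and applications," *Combinatorica*, 19(1999), pp. 125–138.

[16] D. Zuckerman, "Randomness-optimal oblivious sampling," *Random Structures and Algorithms*, 11(1997), pp. 345–367.
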